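# The Cost of a Demand Charge: A Tight Black-Box Reduction for Online Convex Procurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demand charge bills a consumer for its largest purchase in any time step. We show that competitive algorithms for such a charge can be built from algorithms that respond only to prices. Take any online problem with convex constraints in which one unit of energy is bought over a known horizon $T$ at prices in $[L,U]$. Add a demand charge with coefficient $C$, and let $\theta=(U+C)/(L+C/T)$. If the problem without the charge has an $R$-competitive algorithm for prices in $[L+C/T,\,U+C]$, then the problem with the charge has an $O(R\log\theta/\log\log\theta)$-competitive algorithm. The reduction is black-box, though not necessarily polynomial-time. Its loss is optimal: we construct convex problems on which every algorithm incurs it.

For $n$ demand charges and general nonnegative convex costs, the loss is $O(\log(2n\,\mathrm{OPT}/B))$, given a lower bound $B>0$ on $\mathrm{OPT}$. It is constant given constant-factor estimates of the optimal peaks. Finally, we study jobs with deadlines that arrive online and share a lossless battery, which has no power limit and starts and ends full. The optimal ratio is $\Theta(\sqrt\theta)$. If jobs may have rate limits and $C\le U$, it is $\Theta(\theta)$.

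## 1 Introduction

Large electricity customers pay a time-varying price for energy and a demand charge on their highest draw. Bibbens, Lechowicz, Christianson, Sun and Hajiesmaili [1] isolate the resulting conflict in *peak-aware one-way trading*. A player buys one unit over $T$ steps, sees the prices $p_t\in[L,U]$ online, and pays $\sum_t p_tx_t+C\max_t x_t$. For $C<(T-1)(U-L)$, they prove that the optimal competitive ratio is $\Theta(\sqrt{U/(L+C/T)})$.

Real loads also involve arrivals, deadlines, batteries, switching costs and multiple sites. A substantial literature handles these features under uncertain prices [3–7], but without a demand charge. Indeed, [1] leaves multiple obligations and storage as open directions. One could revisit each model in turn. However, the bound of [1] is the classical $\sqrt{U/L}$ bound for one-way trading [2] with a modified price range, and this suggests a more general question:

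> *Can every competitive algorithm for time-varying prices be made peak-aware, and how much must be lost in doing so?*

Batteries are the standard tool for reducing a demand charge. They also help the offline optimum, so their effect on the competitive ratio is unclear. This is our second question:

> *Does a square-root guarantee survive when flexible jobs share a battery as well as a demand charge?*

### 1.1 Contributions

Throughout, the horizon is known and decisions are fractional. We write $\ell=L+C/T$ and $\theta=(U+C)/\ell$.

**Competitive results.** We give a reduction, `Surcharge`, that applies to every online problem with convex constraints and nonnegative convex costs. It takes an $R$-competitive algorithm for the version in which the demand charge is replaced by online per-unit prices. With one charge and an optimum known to lie in $[B,\Gamma B]$, where $B>0$, it achieves ratio $O(R\log\Gamma/\log\log\Gamma)$ (Theorem 3). When the demand is one unit and the only costs are energy and the peak, we may take $\Gamma=\theta$ (Corollary 4). With $n$ charges, the ratio is $O(R\log(2n\,\mathrm{OPT}/B))$ (Theorem 5).

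The single-charge bound is tight over this class of problems. We construct unit-demand problems on which adding the charge raises the optimal ratio by a factor $\Omega(\log\theta/\log\log\theta)$ (Theorem 6). This lower bound applies to all online algorithms, black-box or not.

**Learning-augmented results.** One predicted number per charge, its optimal peak, reduces the loss to a constant when accurate. Underestimates cost a logarithmic factor and overestimates a linear one (Corollary 7). For one charge and a known range for the optimum, consistency and robustness guarantees for decision advice also transfer, with a sublogarithmic loss (Theorem 8).

**Technical insights.** We quote the given algorithm an inflated price whenever it would buy more than a cap. A surcharge hurts the benchmark only in proportion to the benchmark's peak, whereas the algorithm pays it on a purchase as large as the cap. The algorithm's own guarantee therefore limits the total surcharge. Since the optimum is unknown, the cap must grow over time, and surcharges imposed under small caps compound. Balancing this compounding against the size of the cap gives the factor $\log/\log\log$. The lower bound shows that the compounding can really occur.

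**Case study.** We consider online jobs with deadlines and a lossless battery that has no power limit and starts and ends full. A direct algorithm attains the optimal ratio $\Theta(\sqrt\theta)$, with no logarithmic loss (Theorem 9). If jobs have rate limits and $C\le U$, no algorithm beats an arbitrary feasible schedule by more than a constant factor in the worst case (Theorem 10).

### 1.2 Related Work

**Online search and procurement.** One-way trading [2] has been extended to switching costs [3], several dimensions [4], general metrics [5] and storage [6, 7]. These works have no demand charge. A surcharge on purchases only shifts their marginal costs, so they are natural inputs to our reduction, subject to their own assumptions.

**Peak-aware scheduling.** Competitive algorithms are known for peak-aware dispatch of inflexible demand [8], for minimizing the peak of jobs with deadlines [9, 10], and for battery peak shaving [11]. The closest work is [1], which combines flexible demand with online prices for one obligation. Its offline dual distributes $C$ over the time steps as a surcharge, and this is the starting point for our reduction. Each of these algorithms is specific to its problem.

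**Online convex optimization and covering.** Replacing a maximum by multiplicatively updated prices is a classical idea in online routing and covering [12–14], and Theorem 5 uses it. There, the linearized problem is solved separately for each request. Our subroutine instead carries state, and its guarantee holds only over the whole horizon. Kesselheim et al. [15] compose online algorithms for nested norm objectives, in a model where each job is assigned on arrival. The minimax step in Lemma 1 is the "outgoing" argument of Foster and Hart [16].

## 2 Problem and Preliminaries

### 2.1 Problem Formulation

An *online convex problem* has a horizon $T$ and a known set of inputs $I=(e_1,\dots,e_T)$. In step $t$, the player sees $e_t$ and chooses an action $a_t$ from a real vector space. The schedule $a=(a_1,\dots,a_T)$ must lie in a convex set $K(I)$. It incurs a running cost $G(a)=G(I,a)\ge0$, which is convex in $a$.

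There are $n$ meters. In step $t$, meter $i$ shows a reading $y_{it}\ge0$. The reading is determined by $e_{\le t}$ and $a_{\le t}$ and is convex in $a$. Given coefficients $C_i>0$, the *peak-aware* objective is
$$
\mathrm{Cost}(a)=G(a)+\sum_{i=1}^n C_i\,v_i(a),\qquad v_i(a)=\max_t y_{it}.
$$
A meter may represent a site or a time-of-use window, and windows may overlap. We write $\mathrm{OPT}(I)$ for the infimum of $\mathrm{Cost}$ over $K(I)$.

The *priced version* of the problem has no demand charges. Instead, a surcharge vector $s_t\in X:=[1/T,1]^n$ is revealed together with $e_t$, and the objective is
$$
G(a)+\sum_{t,i}s_{it}\,C_i\,y_{it}.
$$

The main special case is a **unit-demand problem**. It has one meter, whose reading is the purchase $x_t\ge0$, and every feasible schedule satisfies $\sum_t x_t=1$. The running cost is $\sum_t p_tx_t$, where the prices $p_t\in[L,U]$ are arbitrary and do not affect feasibility. Any other convex constraints are allowed, including internal decisions and constraints revealed online. Every feasible schedule then has $\ell\le\mathrm{Cost}\le U+C$. An algorithm for the same constraints, with no demand charge and prices in $[\ell,U+C]$, solves the priced version.

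### 2.2 Preliminaries & Assumptions

An algorithm is $R$-competitive if, on every input, it is feasible and its cost is at most $R$ times the offline optimum. By convexity, a randomized algorithm can be replaced by its expected action. We therefore consider deterministic algorithms.

**Assumption 1.** The horizon $T$ is known, and we are given an algorithm $\mathcal A$ and a number $R$ such that $\mathcal A$ is $R$-competitive for the priced version.

We will run $\mathcal A$ with random surcharges, whose distributions are finitely supported and whose means are $\bar s_{it}$. Apply Assumption 1 to each outcome and use $y_{it}\le v_i$. For every $a^*\in K(I)$, this gives
$$
\mathbb E[\text{priced cost of }\mathcal A]\le R\Big(G(a^*)+\sum_i\Big(\sum_t\bar s_{it}\Big)C_iv_i(a^*)\Big). \tag{1}
$$

## 3 Competitive Algorithms for Peak-Aware Problems

### 3.1 Designing `Surcharge`

Consider one meter and one step. Let $Y(s)$ be $C$ times the reading that $\mathcal A$ would produce at surcharge $s$, and let $M$ be a cap on this quantity. If $Y$ is continuous, there is a natural choice:

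- Use $s=1/T$ if $Y(1/T)\le M$.
- Otherwise, use $s=1$ if $Y(1)\ge M$.
- Otherwise, solve $Y(s)=M$.

A black box need not be continuous or monotone. The next lemma shows that a mixture of surcharges always does as well.

**Lemma 1.** *Let $Y:X\to\mathbb R_+^n$ be any map, let $M\in\mathbb R_+^n$, and let $\varepsilon>0$. There is a finitely supported distribution $\mu$ on $X$ such that, with $\bar s=\mathbb E_\mu s$ and $\bar Y=\mathbb E_\mu Y(s)$,*
$$
\sum_i\Big[(\bar s_i-\tfrac1T)M_i+(\bar Y_i-M_i)_+\Big]\le\mathbb E_\mu\langle s,Y(s)\rangle+\varepsilon. \tag{2}
$$

*Proof.* For finitely supported $\mu$ and $s'\in X$, let
$$
h(\mu,s')=\mathbb E_\mu\langle s'-s,\;Y(s)-M\rangle .
$$
This function is affine in each argument and continuous in $s'$. Both arguments range over convex sets, and $X$ is compact. Under these conditions, the minimax theorem [17] gives $\inf_\mu\max_{s'}h=\max_{s'}\inf_\mu h$. The right side is at most zero, because $h$ vanishes when $\mu$ is the point mass at $s'$. Hence some $\mu$ satisfies
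$$
\langle\bar s,M\rangle+\langle s',\bar Y-M\rangle\le\mathbb E_\mu\langle s,Y(s)\rangle+\varepsilon\qquad\text{for all }s'\in X.
$$
Take $s_i'=1$ if $\bar Y_i>M_i$, and $s_i'=1/T$ otherwise. In both cases, $s_i'(\bar Y_i-M_i)\ge(\bar Y_i-M_i)_+-M_i/T$, which proves (2). ∎

> **Algorithm 1: `Surcharge`**
>
> **Require:** $\mathcal A$, a tolerance $\varepsilon>0$, and an online rule for caps $M_{it}$ that are nondecreasing in $t$.
>
> For $t=1,\dots,T$:
> 1. Observe $e_t$ and set the caps $M_t$.
> 2. For $s\in X$, let $Y_{it}(s)$ be the expectation of $C_iy_{it}$ when $\mathcal A$ is run on $e_{\le t}$, with independent surcharges $s_u\sim\mu_u$ for $u<t$ and with $s_t=s$.
> 3. Choose $\mu_t$ by applying Lemma 1 to $Y_t$, $M_t$ and $\varepsilon$.
> 4. Play the expected step-$t$ action of $\mathcal A$ under $\mu_1\times\dots\times\mu_t$.

The algorithm is deterministic and online. In general, the mixture may contain exponentially many runs of $\mathcal A$. For one meter and a response that is continuous in the current surcharge, the three-case rule above satisfies (2), so a single run suffices.

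### 3.2 Competitive Analysis

Fix an input, and run $\mathcal A$ with surcharges drawn from $\mu_1\times\dots\times\mu_T$. Let $\bar G$ be its expected running cost and $\pi_t\ge0$ its expected surcharge payment in step $t$. By independence, $\pi_t=\mathbb E_{\mu_t}\langle s,Y_t(s)\rangle$. Define $\bar Y_t=\mathbb E_{\mu_t}Y_t(s)$ and
$$
S_{it}=\sum_{u\le t}\big(\bar s_{iu}-\tfrac1T\big),\qquad V=\sum_{t,i}(\bar Y_{it}-M_{it})_+ .
$$
Thus $S_{it}$ is the cumulative surcharge above the minimum, and $V$ is the total excess over the caps. Each term on the left of (2) is nonnegative.

**Lemma 2.** *`Surcharge` is feasible, and its cost is at most $\bar G+V+\sum_iM_{iT}$.*

*Proof.* Its schedule is a finite convex combination of schedules that $\mathcal A$ produces on the same input, so it is feasible. By convexity, its running cost is at most $\bar G$, and its readings satisfy $C_iy_{it}\le\bar Y_{it}$. Since the caps are nondecreasing, $\max_t\bar Y_{it}\le M_{iT}+\sum_t(\bar Y_{it}-M_{it})_+$. ∎

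**Theorem 3.** *Suppose Assumption 1 holds, $n=1$, and $\mathrm{OPT}(I)\in[B,\Gamma B]$ for all inputs, where $B>0$. Let $J=\lceil\log_2\Gamma\rceil+1$. With suitable caps, `Surcharge` has competitive ratio at most*
$$
18\,R\,\frac{J}{\ln(J+1)} .
$$

*Proof.* Put $\mathcal B(I)=R\cdot\mathrm{OPT}(I)$ and $b=RB$. We use only two properties of $\mathcal B$. First, it takes values in $[b,\Gamma b]$. Second, by (1), for every input and all random surcharges,
$$
\mathbb E[\text{priced cost of }\mathcal A]\le\sigma\,\mathcal B(I),\qquad\text{where }\sigma=\sum_t\bar s_t\ge1. \tag{3}
$$

**The caps.** Let $\widehat B_t$ be the least number $2^jb$, with $j\ge0$ an integer, such that some input $I'$ beginning with $e_1,\dots,e_t$ has $\mathcal B(I')\le2^jb$. This sequence is nondecreasing, takes at most $J$ values, and satisfies $\widehat B_T\le2\mathcal B(I)$. Set
$$
A=\frac{8J}{\ln(J+1)}\ge4,\qquad M_t=A\widehat B_t,\qquad\varepsilon=\frac bT .
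$$

**Payments up to step $t$.** Write $\sigma_t=1+S_t$. Take an input $I'$ witnessing $\widehat B_t$. Run $\mathcal A$ on it with the distributions $\mu_1,\dots,\mu_t$, followed by the constant surcharge $1/T$. The mean surcharges sum to $\sigma_t$. The first $t$ payments are the same as on $I$, and all other costs are nonnegative. Hence (3) gives
$$
\sum_{u\le t}\pi_u\le\sigma_t\widehat B_t. \tag{4}
$$

**Growth within a phase.** Let $(t',t]$ be a maximal interval on which $\widehat B$ is constant. Sum (2) over this interval and apply (4):
$$
A\widehat B_t(\sigma_t-\sigma_{t'})\le\sum_{u\le t}\pi_u+b\le2\sigma_t\widehat B_t .
$$
Thus $\sigma_t\le\sigma_{t'}/(1-2/A)\le\sigma_{t'}e^{4/A}$. There are at most $J$ phases and $\sigma_0=1$, so
$$
\sigma_T\le e^{4J/A}=\sqrt{J+1}.
$$

**Total cost.** By (2), $V\le\sum_t\pi_t+b$. Lemma 2 and (3) now bound the cost by
$$
\bar G+\sum_t\pi_t+b+M_T\le\big(\sqrt{J+1}+1+2A\big)\,\mathcal B(I).
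$$
Finally, $\ln(J+1)\le2(\sqrt{J+1}-1)$ implies $\sqrt{J+1}+1\le2J/\ln(J+1)$. ∎

If the guarantee of $\mathcal A$ has an additive constant $D\ge0$, the same proof applies with $\mathcal B=R\cdot\mathrm{OPT}+D$. For unit-demand problems, we may take $B=\ell$ and $\Gamma=\theta$.

**Corollary 4.** *Suppose a unit-demand problem without a demand charge has an $R$-competitive algorithm for prices in $[\ell,U+C]$. Then the problem with the charge and prices in $[L,U]$ has an $O(R\log\theta/\log\log\theta)$-competitive algorithm.*

For example, suppose a family of constraints admits ratio $O(\theta^\gamma)$ whenever the highest price is at most $\theta$ times the lowest. Then it admits ratio $\theta^{\gamma+o(1)}$ with a demand charge.

### 3.3 Several Demand Charges

With several meters, we let each cap grow with the surcharge imposed on its own meter.

**Theorem 5.** *Suppose Assumption 1 holds, and fix any $\hat v_1,\dots,\hat v_n>0$. With suitable caps, the cost of `Surcharge` is at most*
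$$
R\Big(4G(a^*)+\sum_iC_i\Big[3\hat v_i+4v_i^*\ln\frac{4v_i^*}{\hat v_i}\Big]\Big) \tag{5}
$$
*for every feasible $a^*$, where $v_i^*=v_i(a^*)$ and $0\ln0=0$. In particular, given $0<B\le\mathrm{OPT}$, the choice $\hat v_i=B/(nC_i)$ gives cost at most*
$$
R\big(3+4\ln(4n\,\mathrm{OPT}/B)\big)\,\mathrm{OPT}.
$$

*Proof.* Set $\delta_i=RC_i\hat v_i$, $M_{it}=\delta_ie^{S_{i,t-1}}$ and $\varepsilon=\sum_i\delta_i/(4T)$. Write $E_i=\delta_ie^{S_{iT}}\ge M_{iT}$ and $u_i=RC_iv_i^*$.

Each increment of $S_{it}$ lies in $[0,1]$, and $e^z-1\le2z$ on that interval. Therefore
$$
E_i-\delta_i\le2\sum_t(\bar s_{it}-\tfrac1T)M_{it}.
$$
Sum (2) over $t$ and apply (1) to obtain
$$
\bar G+V+\frac12\sum_i(E_i-\delta_i)\le RG(a^*)+\sum_iu_i(1+S_{iT})+\frac14\sum_i\delta_i .
$$
The inequality $\ln w\le w-1$, with $w=E_i/(4u_i)$, gives
$$
u_i(1+S_{iT})\le E_i/4+u_i\ln(4u_i/\delta_i).
$$
This also holds when $u_i=0$. Hence
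$$
\bar G+V+\frac14\sum_iE_i\le RG(a^*)+\sum_i\Big[\frac34\delta_i+u_i\ln\frac{4u_i}{\delta_i}\Big].
$$
By Lemma 2, the cost is at most four times the left side. This proves (5).

For the last claim, note that $4v_i^*/\hat v_i\le4n\,\mathrm{Cost}(a^*)/B$ and that the logarithm of this bound exceeds one. Then let $\mathrm{Cost}(a^*)$ tend to $\mathrm{OPT}$. ∎

## 4 A Fundamental Limit

The factor in Corollary 4 might appear to be an artifact of treating $\mathcal A$ as a black box. We show that it is inherent. The construction is designed for this purpose and is not meant to model a physical system. It requires a series of precautionary purchases, and buying little in any one of them multiplies a later obligation.

**Theorem 6.** *For each integer $J\ge16$, there is a unit-demand problem with $C=1$, $L=U=0$ and $\theta=T=16^J$ that has the following properties, where $Q=2^{J+1}$.*

1. *Without the charge, it has an $8Q$-competitive algorithm for prices in $[\ell,U+C]=[1/T,1]$.*
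2. *With the charge, every online algorithm has ratio at least $QJ/(4\ln2J)$.*

*The two optimal ratios therefore differ by a factor $\Omega(\log\theta/\log\log\theta)$.*

*Proof.* Number the steps $0,\dots,T-1$, and let $w_j=2^j/T$. Apart from prices, the input is an integer $k\in\{0,\dots,J\}$, announced in step $k+1$. In step 0, the player chooses two auxiliary numbers $\lambda,\nu$ in addition to its purchase. Define
$$
P_k(x)=Qw_k\cdot\frac{Qw_0}{x_0}\cdot\exp\Big(\sum_{j=1}^k\frac{Qw_j}{x_j}\Big).
$$
Besides $x\ge0$ and $\sum_tx_t=1$, the constraints are as follows.

- $x_j\ge w_k$ for $0\le j\le k$.
- $x_{k+1}\ge P_k(x)-\lambda$, where $\lambda\ge0$ and $\nu=k\lambda$.
- The last $T/2$ purchases are equal and total at least $1/2$. All remaining purchases are zero.

The function $\ln P_k$ is convex, so $P_k$ is convex and the feasible set is convex. An offline schedule can waive the obligation $P_k$ by choosing $\lambda$ large. An online algorithm must choose $\lambda=0$, because it has to satisfy $\nu=k\lambda$ before learning $k$.

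**Without the charge.** Let the prices be $q_t\in[1/T,1]$, and let $\mathrm{OPT}_q$ be the optimum. Put
$$
\eta=\frac{2^{-J}}{J+1},\qquad q_j'=q_j+\eta,\qquad\sigma_j=\sum_{i=0}^jq_i'.
$$
We have $\mathrm{OPT}_q\ge1/T$ and $\mathrm{OPT}_q\ge w_k\sum_{j\le k}q_j$. Since $w_k(k+1)\eta\le1/T$, it follows that
$$
w_k\sigma_k\le2\,\mathrm{OPT}_q. \tag{6}
$$
The algorithm sets $\lambda=\nu=0$. Until $k$ is announced, it buys
$$
x_0=\frac{Qw_0}{q_0'},\qquad x_j=\frac{Qw_j\sigma_j}{q_j'}\quad(j\ge1).
$$
It then buys $x_{k+1}=P_k(x)$ and spreads the remainder over the last $T/2$ steps. Because $q_j'/\sigma_j\le\ln(\sigma_j/\sigma_{j-1})$, we have
$$
P_k(x)=Qw_k\sigma_0\exp\Big(\sum_{j=1}^k\frac{q_j'}{\sigma_j}\Big)\le Qw_k\sigma_k .
$$

We check feasibility. Each of $x_0,\dots,x_k$ is at least $w_J$. Since $\sigma_j\le J+2$, each of $x_0,\dots,x_{k+1}$ is at most $Qw_J(J+2)/\eta$. Their sum is thus at most $2(J+1)(J+2)^2\,2^{-J}\le1/2$.

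By (6), the cost of steps $0,\dots,k+1$ is at most
$$
Qw_0+\sum_{j=1}^kQw_j\sigma_j+Qw_k\sigma_k\le Qw_0+3Qw_k\sigma_k\le7Q\,\mathrm{OPT}_q .
$$
In each of the last $T/2$ steps, the algorithm buys at most twice as much as any feasible schedule. Its ratio is therefore at most $7Q+2\le8Q$.

**With the charge.** All prices are zero. An offline schedule buys $w_k$ in steps $0,\dots,k$, waives the obligation, and buys at most $2/T$ in each of the last $T/2$ steps. Hence $\mathrm{OPT}\le2w_k$.

Suppose an online algorithm has ratio $AQ$, and consider the input $k=J$. In step $j\le J$, the input $k=j$ is still possible, so $x_j\le2AQw_j$. Substituting these bounds into $P_J$ gives
$$
\frac{Qw_J}{2A}\,e^{J/(2A)}\le P_J(x)\le x_{J+1}\le2AQw_J .
$$
Thus $J\le4A\ln(2A)$. Either $A>J$, or this inequality yields $A\ge J/(4\ln2J)$. Both cases prove the claim. ∎

## 5 Learning-Augmented Algorithms for Peak-Aware Problems

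### 5.1 Predictions of the Peak

The loss in Theorem 6 comes from not knowing how large the optimal peak will be. Treating the numbers $\hat v_i$ in (5) as predictions gives the following bound directly.

**Corollary 7.** *Suppose Assumption 1 holds. Let $v_i^*>0$ be the peaks of an optimal schedule, and suppose $v_i^*/\eta_-\le\hat v_i\le\eta_+v_i^*$ for all $i$, where $\eta_-,\eta_+\ge1$. Then the cost of `Surcharge` is at most*
$$
R\big(3\eta_++4\ln(4\eta_-)\big)\,\mathrm{OPT}.
$$

The algorithm need not know $\eta_-$ or $\eta_+$. With exact predictions, its ratio is below $9R$, regardless of $n$ and $\Gamma$.

### 5.2 Decision Advice

Suppose the input includes a feasible schedule $\hat a$, revealed one step at a time. An algorithm is *$c$-consistent* if its cost is always at most $c$ times that of $\hat a$. It is *$r$-robust* if it is $r$-competitive for all advice. Here $c,r\ge1$.

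**Theorem 8.** *Let $n=1$, and suppose $\mathrm{OPT}(I)\in[B,\Gamma B]$ for all inputs, where $B>0$. Suppose the priced version has a $c$-consistent, $r$-robust algorithm. Then the peak-aware problem has a $\Lambda c$-consistent, $\Lambda r$-robust algorithm, where $\Lambda=18J/\ln(J+1)$ and $J=\lceil\log_2(r\Gamma)\r\rceil+1$.*

*Proof.* Let $\mathcal B(I)=\min\{c\,\mathrm{Cost}(\hat a),\,r\,\mathrm{OPT}(I)\}$, which lies in $[B,r\Gamma B]$. Inequality (1) holds with factor $r$ for every feasible schedule, and with factor $c$ for $\hat a$. Thus $\mathcal B$ satisfies (3). The proof of Theorem 3 gives cost at most $\Lambda\mathcal B(I)$. ∎

## 6 Case Study: Deadlines and Storage

Jobs arrive online, each with a size and a deadline. A job must receive its size in energy between its arrival and its deadline, inclusive. We call it *urgent* if it is due in the step in which it arrives.

A lossless battery of capacity $H>0$, with no power limit, starts full and must end full. Energy is neither sold nor discarded. The cost is $\sum_tp_tx_t+C\max_tx_t$, with $p_t\in[L,U]$.

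Let $W_t$ be the total size of the jobs that have arrived by step $t$, and let $W=W_T$, which is not known in advance. Every feasible schedule buys at most $W_t$ by step $t$ and exactly $W$ overall. Hence $\mathrm{OPT}\ge\ell W$, and every feasible schedule is $\theta$-competitive.

### 6.1 Jobs without Rate Limits

Here the logarithmic loss can be avoided. Our algorithm combines a price threshold and a purchase cap, as in [1]. Its analysis adapts the classical busy-interval argument for earliest-deadline-first scheduling.

**Theorem 9.** *This problem has a $2\sqrt{2\theta}$-competitive algorithm. For $T\ge3$, every online algorithm has ratio at least $\sqrt\theta/8$.*

*Proof.* **The algorithm.** Set $\Phi=\sqrt{(U+C)\ell/2}$ and $m_t=\Phi W_t/C$. Call step $t$ *cheap* if $p_t\le\Phi$. After the arrivals in step $t$, let $D_t$ be the unfinished work plus the empty space in the battery.

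1. Buy a voluntary amount $u_t=\min\{m_t,D_t\}$ if the step is cheap, and $u_t=0$ otherwise.
2. Serve the jobs due at $t$, first from $u_t$ and then from the battery.
3. Use any remainder of $u_t$ to fill the battery, and then to serve pending jobs in deadline order.
4. Buy the least *forced* amount $z_t$ that completes the jobs due at $t$ and, if $t=T$, refills the battery.

**Bounding the forced purchases.** Let $x^*$ be an optimal purchase sequence, with peak $v^*$. Suppose $z_t>0$. Let $s<t$ be the last step at whose end the battery is full and no job due by $t$ is pending. We allow $s=0$.

During $(s,t]$, no job due after $t$ receives energy, and every cheap step $\tau$ has $u_\tau=m_\tau$. A violation before step $t$ would contradict the choice of $s$, and a violation in step $t$ would give $z_t=0$.

Let $w$ be the total size of the jobs whose windows lie in $(s,t]$. These are exactly the jobs served in this interval. At the end of step $t$, the battery is empty if $t<T$ and full if $t=T$. The algorithm therefore buys $w-H$ during $(s,t]$ in the first case and $w$ in the second. Every feasible schedule buys at least this much there. Consequently,
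$$
\sum_{\tau\in(s,t]}z_\tau\le\sum_{\substack{\tau\in(s,t]\\ \text{not cheap}}}x_\tau^*+\sum_{\substack{\tau\in(s,t]\\ \text{cheap}}}(x_\tau^*-m_\tau)_+ .
$$

Apply this to the last forced purchase, then to the last one at or before $s$, and so on. The resulting intervals are disjoint and cover all forced purchases.

The first sums total at most $\sum_\tau p_\tau x_\tau^*/\Phi$. A term in the second sums is positive only if $W_\tau<Cv^*/\Phi$. Such steps form a prefix of the horizon, during which $x^*$ buys at most $Cv^*/\Phi$. Thus $Z:=\sum_tz_t\le\mathrm{OPT}/\Phi$, and the algorithm pays at most
$$
\Phi W+UZ+C(m_T+Z)\le\Big(\frac{2\Phi}{\ell}+\frac{U+C}{\Phi}\Big)\mathrm{OPT}=2\sqrt{2\theta}\;\mathrm{OPT}.
$$

**The lower bound.** Scale so that $H=1$. We may assume $\theta\ge9$, so that $\Psi:=\sqrt{(U+C)\ell}$ lies in $[3\ell,U+C]$.

There are $p\in[L,U]$ and an integer $1\le k\le T/2$ with $g:=p+C/k\in[\Psi/2,\Psi]$. To see this, start from $p=L$ and $k=\lfloor T/2\rfloor$, where $g\le3\ell$. Decrease $k$ to 1, at most doubling $g$ each time, and then raise $p$ continuously to $U$.

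Release an urgent unit job in step 1, and offer price $p$ for $k$ steps. Let $z$ be the amount bought in those steps.

If $z\ge1/2$, continue with price $L$ and no further jobs. The algorithm pays at least $gz\ge\Psi/4$. An offline schedule uses the battery and refills it evenly after step $k$, at cost at most $2\ell$. The ratio is at least $\sqrt\theta/8$.

If $z<1/2$, release another urgent unit job in step $k+1$ at price $U$, and then offer price $L$. The algorithm must buy at least $1-z$ in that step, so it pays at least $(U+C)/2$. An offline schedule buys one unit evenly in the first $k$ steps. It buys the other evenly in the last $T-k-1\ge T/4$ steps. It pays at most $g+4\ell\le7\Psi/3$, so the ratio is at least $3\sqrt\theta/14$. ∎

When $L=U=0$, the optimal ratio is $\Theta(\sqrt T)$, whereas without a battery it is constant [9]. Thus the term $C$ in the numerator of $\theta$, which is absent from the bound of [1], is necessary once storage is present.

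### 6.2 Jobs with Rate Limits

Now allow a job to limit the energy it receives in each step.

**Theorem 10.** *With rate limits and $T\ge5$, every online algorithm has ratio at least $U/(54\ell)$, even if all jobs are known in advance. For $C\le U$, the optimal ratio is therefore $\Theta(\theta)$.*

*Proof.* Scale so that $H=1$, and use $N=\lfloor T/5\rfloor\ge T/9$ blocks of five steps. Any leftover steps have price $L$ and no jobs. Each block contains urgent unit jobs in steps 2 and 4. It also contains a job of size 2, with rate limit 1 and window $[1,4]$. Step 1 has price $U$, and step 5 has price $L$. Let $\alpha$ be the energy given to the rate-limited job in step 1.

**Case $\alpha\ge1/2$.** Give steps 2–4 the prices $(U,L,L)$. Steps 1–2 consume at least $1+\alpha$, so the algorithm buys at least $\alpha$ at price $U$. An offline schedule uses the battery for the urgent job in step 2 and buys everything in steps 3–4.

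**Case $\alpha<1/2$.** Give steps 2–4 the prices $(L,U,U)$. Because of the rate limit, steps 3–4 consume at least $2-\alpha$. The algorithm therefore buys at least $1-\alpha$ at price $U$. An offline schedule serves the rate-limited job from the battery in step 1. In step 2, it buys three units to finish that job, serve the urgent job and recharge. It uses the battery again in step 4 and recharges in step 5.

Overall, the algorithm pays at least $NU/2$, while $\mathrm{OPT}\le4NL+3C$. The ratio is at least $U/(8L+54C/T)\ge U/(54\ell)$. ∎

The proof also applies when $C=0$ and $L>0$. The obstruction comes from the interaction between the battery and the rate limit, and it is present without a demand charge.

## 7 Conclusion

For convex unit-demand problems, a demand charge costs at most a factor $O(\log\theta/\log\log\theta)$ relative to online prices in $[L+C/T,\,U+C]$, and some problems require this factor. Peak-aware algorithms can therefore be obtained from algorithms that respond only to prices. In our battery model, a square-root guarantee holds for jobs with deadlines and fails when jobs have rate limits.

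We do not know whether the dependence on $n$ in Theorem 5 is optimal, or whether a physically natural system exhibits the gap of Theorem 6. It would also be useful to implement the reduction efficiently when the given algorithm responds discontinuously to prices.

## References

[1] J. Bibbens, A. Lechowicz, N. Christianson, B. Sun, M. Hajiesmaili. Peak-aware one-way trading: Competitive and learning-augmented algorithms for energy procurement. arXiv:2610.31447, 2026.

[2] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

[3] A. Lechowicz et al. Online conversion with switching costs: Robust and learning-augmented algorithms. arXiv:2310.20598.

[4] A. Lechowicz et al. Chasing convex functions with long-term constraints. *ICML*, 2024.

[5] A. Lechowicz et al. Learning-augmented competitive algorithms for spatiotemporal online allocation with deadline constraints. arXiv:2408.07831.

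[6] L. Yang et al. Online linear optimization with inventory management constraints. *POMACS*, 2020.

[7] A. Lechowicz, N. Christianson, M. Hajiesmaili, A. Wierman, P. Shenoy. Online smoothed demand management. arXiv:2511.18554.

[8] Y. Zhang, M. Hajiesmaili, S. Cai, M. Chen, Q. Zhu. Peak-aware online economic dispatching for microgrids. *IEEE Transactions on Smart Grid*, 2018.

[9] N. Bansal, T. Kimbrel, K. Pruhs. Speed scaling to manage energy and temperature. *JACM*, 2007.

[10] S. Zhao, X. Lin, M. Chen. Peak-minimizing online EV charging: Price-of-uncertainty and algorithm robustification. *INFOCOM*, 2015.

[11] A. Bar-Noy, M. Johnson, O. Liu. Peak shaving through resource buffering. *WAOA*, 2008.

[12] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *JACM*, 1997.

[13] N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.

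[14] Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. *FOCS*, 2016.

[15] T. Kesselheim, M. Molinaro, K. Patton, S. Singla. Integral online algorithms for set cover and load balancing with convex objectives. arXiv:2508.18383.

[16] D. Foster, S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 2021.

[17] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.
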